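# Sharp Asymptotic Size Bounds for Spectral Calibration of the Metric Distributional Discrepancy Test with Untied Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric distributional discrepancy (MDD) test of Pan et al. (2021) tests independence between a random element of a metric space and a categorical variable. Its null limit is a weighted sum of chi-square variables, and its authors recommend estimating the weights by the Gram matrix spectrum. We determine how far both statements extend when the space and the distribution change arbitrarily with the sample size $n$. We assume that distances have no ties and that there is a fixed number of classes, with proportions bounded away from zero. At a nominal level $\alpha\le0.1$, the possible limiting Type-I error rates of the Gram calibration form exactly the interval $[1-\Phi(\sqrt{7/2}\,z_\alpha),\alpha]$. A nominal 5% test can therefore become a 0.104% test, and no metric space does worse. With the true weights, the interval is $[\alpha,1/2]$. Either calibration is asymptotically correct if and only if $n$ times the sum of the squared weights diverges. This holds uniformly over log-concave densities on $\mathbb R^m$ if and only if $m=o(n)$. Under the same assumptions, centring the Gram eigenvalues restores the nominal level in every separable metric space.

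## 1. Introduction

Directions, shapes and brain surfaces are often recorded with a number of coordinates comparable to the number of subjects. Tests that use only distances suit such data, since their definition does not involve the dimension. Their critical values, however, usually come from a limit theorem for one fixed distribution.

One family of such tests compares the probabilities of balls. It includes ball divergence (Pan et al., 2018), metric distribution functions (Wang et al., 2024) and distance profiles (Dubey et al., 2024). Extending the index of Cui and Zhong (2019), Pan et al. (2021) introduced the metric distributional discrepancy (MDD) between a random element and a categorical variable. Their Theorem 3 gives a weighted chi-square null limit. For large samples, their Remark 1 recommends the Gram matrix spectrum method of Gretton et al. (2009), whose guarantee concerns a fixed kernel and a fixed distribution.

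Several related high-dimensional results are known. Banerjee and Ghosh (2022) studied the power of permutation tests based on ball divergence. Huang et al. (2023) and Cai and Hu (2026) developed Gaussian chaos approximations for U-statistics. Sample eigenvalues overstate the variance of a quadratic statistic: Bai and Saranadasa (1996) removed this bias by a trace correction, and Xu et al. (2014) examined when plug-in spectra are valid.

However, MDD is not governed by a second-order kernel alone. Its balls are centred at the $n$ observations, and the randomness of these centres adds a normal term, much as sampling does for incomplete U-statistics (Janson, 1984). This term can dominate the chi-square limit. It also limits the damage done by the bias of the sample eigenvalues.

In this paper, we compute both effects uniformly over metric spaces. For untied distances, a fixed number of non-vanishing classes and levels up to 10%, we show the following.

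(i) Asymptotically, the Gram calibration is never liberal, and it inflates the null variance by a factor of at most $7/2$. The resulting lower bound on its size is attained on spheres and shape spaces.

(ii) Knowing the true weights does not help, since the size can then approach $1/2$.

(iii) One condition is necessary and sufficient for either calibration to be correct.

(iv) A correction in the spirit of Bai and Saranadasa is always correct.

Section 2 defines the calibrations and states the main results. Section 3 gives the extremal examples, and Section 4 concludes. All proofs are in the appendix.

## 2. Calibration of metric distributional discrepancy

### 2.1 The statistic and its calibrations

Let $(\mathcal M,d)$ be a separable metric space, and let $\bar B(z,x)$ be the closed ball with centre $z$ and radius $d(z,x)$. Let $X$ have law $\nu$ on $\mathcal M$, and put $F(z,x)=\nu(\bar B(z,x))$. The variable $Y$ has $R\ge2$ classes with probabilities $p_r$, and $q=R-1$. The null hypothesis $H_0$ is that $X$ and $Y$ are independent.

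Given an i.i.d. sample $(X_k,Y_k)_{k\le n}$, let $\mathbf 1_r\in\{0,1\}^n$ indicate class $r$, and let $n_r$ be its size. Let $\hat F$ and $\hat F_r$ be the empirical versions of $F$ in the whole sample and in class $r$. Define
$$
f_{ij}(k)=I\{X_k\in\bar B(X_i,X_j)\}-\hat F(X_i,X_j),\qquad K=\frac1{n^2}\sum_{i,j=1}^nf_{ij}f_{ij}^\top .
$$
Omitting empty classes, the MDD test statistic is
$$
T_n=n\widehat{MDD}(X|Y)=\frac1{n^2}\sum_{r}\sum_{i,j}n_r[\hat F_r(X_i,X_j)-\hat F(X_i,X_j)]^2=\sum_r\frac{\mathbf 1_r^\top K\mathbf 1_r}{n_r}.
$$

**Definition 1.** The law $\nu$ is *tie-free* if the distribution of $d(z,X)$ has no atoms for $\nu$-almost every $z$.

Every law with a density on a Euclidean space or a sphere is tie-free. For a tie-free law, $F(z,X)$ is uniform on $[0,1]$ for almost every $z$. The Cramér–von Mises kernel
$$
\kappa(u,v)=\int_0^1[I(u\le t)-t][I(v\le t)-t]\,dt=\tfrac13-\max(u,v)+\tfrac12(u^2+v^2)
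$$
satisfies $\int\kappa(u,u)\,du=1/6$ and $\iint\kappa^2=1/90$. The population counterpart of $K$ is
$$
h(x,y)=\int\kappa_z(x,y)\,d\nu(z),\qquad\kappa_z(x,y)=\kappa(F(z,x),F(z,y)).
$$
Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $h$ on $L^2(\nu)$. Their sum is $1/6$. Let $C_{z,w}$ be the copula of $(d(z,X),d(w,X))$, and put $\Delta_{z,w}(u,v)=C_{z,w}(u,v)-uv$. By Fubini's theorem,
$$
\beta:=\sum_j\lambda_j^2=E\langle\kappa_{X_1},\kappa_{X_2}\rangle=E\iint\Delta_{X_1,X_2}(u,v)^2\,du\,dv, \tag{1}
$$
where the inner product is that of $L^2(\nu\otimes\nu)$. Thus $\beta$ is the mean dependence, in the sense of Blum et al. (1961), between the distances to two random centres.

The matrix $K$ annihilates constant vectors. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_{n-1}$ be the remaining eigenvalues of $K/n$, and set $\hat\lambda_j=0$ for $j\ge n$. Without ties, the mean of these $n-1$ eigenvalues is $\bar\lambda=(n+1)/(6n^2)$. With independent chi-square variables $\chi_j^2(q)$, define
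$$
W=\sum_{j\ge1}\lambda_j\chi_j^2(q),\qquad G_n=\sum_{j<n}\hat\lambda_j\chi^2_j(q),\qquad G_n^\circ=qn\bar\lambda+\sum_{j<n}(\hat\lambda_j-\bar\lambda)\chi_j^2(q).
$$
The laws of $G_n$ and $G_n^\circ$ are always taken conditionally on the sample.

The *population*, *Gram* and *centred* calibrations reject $H_0$ when $T_n$ exceeds the $(1-\alpha)$-quantile of $W$, $G_n$ and $G_n^\circ$, respectively. Here $W$ is the null limit for fixed $\nu$. Pan et al. (2021) do not write out their Gram procedure. We take it to be $G_n$, which applies the method of Gretton et al. (2009) to the centred Gram matrix of the statistic.

### 2.2 Theoretical properties

We work under the following condition.

**Condition (A).** The space, the law $\nu$ and the proportions may depend on $n$. Each $\nu$ is tie-free, $R$ is fixed, and $\min_rp_r\ge p_0$ for a fixed $p_0>0$.

Since the sequence of spaces is arbitrary, limits under (A) are uniform over metric spaces. No moment or entropy condition is imposed. We suppress the dependence of $\beta$, $\lambda_j$ and $W$ on $n$, and write $s^2=\beta+1/n$.

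**Theorem 1.** *Under (A),*
$$
\sup_j|\hat\lambda_j-\lambda_j|=O_P(n^{-1/8}s),\qquad
\sum_j\hat\lambda_j^2=\beta+\frac1{90n}+\frac1{36n}+O_P(n^{-1/8}s^2).
$$

Each eigenvalue is thus estimated well, but the sum of squares has two extra terms. The term $1/(90n)$ comes from the random centres, and it is also present in $T_n$. The term $1/(36n)$ comes from the diagonal of $K$, and it is absent from $T_n$.

Let $\rho$ denote the Kolmogorov distance, and let $Z\sim N(0,1)$ be independent of $W$.

**Theorem 2.** *Under (A) and $H_0$,*
$$
\rho\Big(T_n,\;W+\sqrt{\tfrac{q}{45n}}\,Z\Big)\to0.
$$
*Under (A), whether or not $H_0$ holds,*
$$
\rho\Big(G_n,\;W+\sqrt{\tfrac72\cdot\tfrac{q}{45n}}\,Z\Big)\xrightarrow{P}0,\qquad
\rho\Big(G_n^\circ,\;W+\sqrt{\tfrac{q}{45n}}\,Z\Big)\xrightarrow{P}0 .
$$

We now state the main result. Write $\alpha_n^W$, $\alpha_n^G$ and $\alpha_n^\circ$ for the Type-I error rates of the three calibrations, and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

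**Theorem 3.** *Assume (A) and $0<\alpha\le0.1$, and put $\alpha_*=1-\Phi(\sqrt{7/2}\,z_\alpha)$.*

*(a) Every limit point of $\alpha_n^G$ lies in $[\alpha_*,\alpha]$, and every limit point of $\alpha_n^W$ lies in $[\alpha,1/2]$.*

*(b) Each of the statements $\alpha_n^G\to\alpha$ and $\alpha_n^W\to\alpha$ is equivalent to $n\beta\to\infty$.*

*(c) If $n\beta\to0$, then $\alpha_n^G\to\alpha_*$ and $\alpha_n^W\to1/2$.*

*(d) In all cases, $\alpha_n^\circ\to\alpha$.*

Section 3 shows that every point of both intervals is attained.

**Remark 1.** The Gram critical value does not depend on the labels, so it is equally inflated under alternatives. If $n\beta\to0$, then with probability tending to one the nominal 5% critical value exceeds the true critical value at level 0.11%.

**Remark 2.** The lower bound $\alpha_*$ can fail with ties. Let $\nu$ be uniform on $n^3$ mutually equidistant points. With probability tending to one the observations are distinct, and then $T_n=q/n^2$ and $G_n\sim n^{-3}\chi^2(q(n-1))$. Hence $\alpha_n^G\to0$.

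Next, we express the condition $n\beta\to\infty$ in terms of dimension.

**Theorem 4.** *Let $\mathcal M=\mathbb R^m$ with the Euclidean distance. There are absolute constants $c,C>0$ such that:*

*(a) $\beta\ge1/\{144(m+2)^3\}$ for every tie-free law;*

*(b) $\beta\ge c/m$ for every law with a log-concave density;*

*(c) $\beta\le C/m$ for the uniform law on the unit ball.*

**Corollary 1.** *Assume (A), $0<\alpha\le0.1$ and $\mathcal M=\mathbb R^{m}$ with $m=m_n$. The Gram calibration has limiting size $\alpha$ for all sequences of log-concave densities if and only if $m=o(n)$. It has limiting size $\alpha$ for all sequences of tie-free laws if $m=o(n^{1/3})$. The same holds for the population calibration.*

## 3. Extremal examples

Pan et al. (2021) use spheres and Kendall's planar shape space in their numerical studies. Both families attain the bounds of Theorem 3.

**Theorem 5.** *Assume (A) and $0<\alpha\le0.1$.*

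*(a) Let $\nu$ be uniform on $S^{m-1}$ with the geodesic distance. Then $\beta\sim1/(12\pi^2m)$ as $m\to\infty$. If $n/m\to\gamma\in[0,\infty)$, then*
$$
\alpha_n^G\to1-\Phi\bigg(z_\alpha\sqrt{\frac{15\gamma+7\pi^2}{15\gamma+2\pi^2}}\bigg),\qquad
\alpha_n^W\to1-\Phi\bigg(z_\alpha\sqrt{\frac{15\gamma}{15\gamma+2\pi^2}}\bigg).
$$

*(b) Let $\nu$ be uniform on Kendall's space of planar shapes with $k\ge3$ landmarks. Then $\beta\le1/\{36k(k-2)\}$. If $k/\sqrt n\to\infty$, then $\alpha_n^G\to\alpha_*$ and $\alpha_n^W\to1/2$.*

As $\gamma$ varies, the limits in (a) cover $[\alpha_*,\alpha)$ and $(\alpha,1/2]$. Any fixed tie-free law gives the remaining value $\alpha$. Table 1 evaluates these formulas and is not a simulation. The distortion is still visible at ten observations per dimension.

**Table 1.** Limiting Type-I error rates on the sphere at nominal level 0.05.

| $\lim n/m$ | 0 | 1 | 2 | 5 | 10 | $\infty$ |
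|---|---|---|---|---|---|---|
| Population | 0.500 | 0.140 | 0.101 | 0.072 | 0.061 | 0.050 |
| Gram | 0.001 | 0.005 | 0.010 | 0.021 | 0.031 | 0.050 |
| Centred | 0.050 | 0.050 | 0.050 | 0.050 | 0.050 | 0.050 |

## 4. Conclusion

Under (A) and for levels up to 10%, the chi-square limit of MDD and its Gram estimate give the correct size exactly when $n\beta\to\infty$. Otherwise they err in opposite directions, within sharp bounds that do not depend on the space. The centred calibration removes the error and uses the same eigenvalues.

We have not located the dimension threshold for arbitrary tie-free Euclidean laws, which lies between $n^{1/3}$ and $n$. We have also not treated a growing number of classes.

## Appendix: Technical details

Constants $C$ depend at most on $R$ and $p_0$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and we identify kernels with operators on $L^2(\nu)$. Put $S=ns$, so that $S^2=n^2\beta+n\ge n$.

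For almost every $z$, we have $0\preceq\kappa_z\preceq I$, $\operatorname{tr}\kappa_z=1/6$ and $\|\kappa_z\|_2^2=1/90$. Define $\psi(x)\in L^2(\nu\otimes dt)$ by $\psi(x)(z,t)=I\{F(z,x)\le t\}-t$. This vector has norm at most 1, and $h(x,y)=\langle\psi(x),\psi(y)\rangle$. The operator $\Sigma=E[\psi(X)\otimes\psi(X)]$ has the same nonzero eigenvalues as $h$. Since $\lambda_1\le\sqrt\beta$,
$$
\int h(x,y)^2d\nu(y)=\langle\psi(x),\Sigma\psi(x)\rangle\le\sqrt\beta,\qquad0\le\langle h,\kappa_z\rangle\le\sqrt\beta. \tag{A.1}
$$

Let $r_{ik}$ be the rank of $d(X_i,X_k)$ among the $n$ distances from $X_i$. Put $\hat U_{ik}=(r_{ik}-\frac12)/n$ and $U_{ik}=F(X_i,X_k)$.

**Lemma A.1.** *Almost surely,*
$$
K_{kl}=\frac1n\sum_i\kappa(\hat U_{ik},\hat U_{il})-\frac1{12n^2},\qquad\bar K:=\frac{\operatorname{tr}K}{n}=\frac{n^2-1}{6n^2},
$$
$$
\sum_k(K_{kk}-\bar K)^2\le\|K\|,\qquad\max_k\sum_lK_{kl}^2\le\|K\| .
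$$

*Proof.* There are no ties, so
$$K_{kl}=n^{-2}\sum_i\sum_{t=1}^n[I(r_{ik}\le t)-t/n][I(r_{il}\le t)-t/n].$$
Summing over $t$ gives the two identities.

Write $\hat F_{ij}=\hat F(X_i,X_j)$. Then $f_{ij}(k)^2=(1-2\hat F_{ij})f_{ij}(k)+\hat F_{ij}(1-\hat F_{ij})$. Hence the vector $\delta=(K_{kk}-\bar K)_k$ equals $n^{-2}\sum_{i,j}(1-2\hat F_{ij})f_{ij}$. The Cauchy–Schwarz inequality gives $(v^\top\delta)^2\le v^\top Kv$ for all $v$, which proves the first inequality. The second follows from $(K^2)_{kk}\le\|K\|K_{kk}\le\|K\|$. ∎

**Proof of Theorem 1.** Put $g_z=\kappa_z-h$, so that $\int g_z(x,y)\,d\nu(z)=0$. Write
$$K=D+M+N+J,$$
where $D$ is the diagonal part of $K$, the other three matrices have zero diagonal, and for $k\ne l$
$$
M_{kl}=h(X_k,X_l),\qquad N_{kl}=\frac1n\sum_{i\notin\{k,l\}}g_{X_i}(X_k,X_l).
$$

*Step 1: the remainder $J$.* By Lemma A.1,
$$
J_{12}=\frac1n\sum_{i\ge3}[\kappa(\hat U_{i1},\hat U_{i2})-\kappa(U_{i1},U_{i2})]+O(1/n).
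$$
Almost surely the two pairs of arguments are ordered in the same way. The bracket therefore equals $\sum_{k=1}^2(a_{ik}e_{ik}+e_{ik}^2/2)$, where $a_{ik}=U_{ik}-I\{U_{ik}=\max(U_{i1},U_{i2})\}\in[-1,1]$ and
$$
e_{ik}=\hat U_{ik}-U_{ik}=\frac1n\sum_{j\notin\{1,2,i\}}[I(U_{ij}\le U_{ik})-U_{ik}]+O(1/n).
$$
We have $Ee_{ik}^4\le C/n^2$. Up to an error of order $1/n$ in $L^2$, it follows that $J_{12}$ equals
$$
\frac1{n^2}\sum_{i\ne j;\ i,j\ge3}w_{ij},\qquad w_{ij}=\sum_{k=1}^2a_{ik}[I(U_{ij}\le U_{ik})-U_{ik}].
$$

Here $E(w_{ij}\mid X_1,X_2,X_i)=0$. Apart from $O(n^2)$ terms, $Ew_{ij}w_{i'j'}$ thus vanishes unless $j=j'$ and $i\ne i'$. In that case, integrating over $X_j$ bounds its absolute value by $4E\sup|\Delta_{X_i,X_{i'}}|$.

Each function $\Delta$ is 1-Lipschitz in each variable. If $\sup|\Delta|=b$, then $|\Delta|\ge b/2$ on a square of side $b/4$, so $\iint\Delta^2\ge b^4/64$. By (1) and Jensen's inequality, $E\sup|\Delta|\le(64\beta)^{1/4}$. Hence
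$$
E\|J\|_2^2\le C(n\beta^{1/4}+1)\le Cn^{1/2}S^{1/2}\le Cn^{-1/4}S^2. \tag{A.2}
$$

*Step 2: the operator norm of $N$.* Since $\kappa_z^2\preceq\kappa_z$, we have $\|\kappa_z\kappa_w\|_2^2\le\langle\kappa_z,\kappa_w\rangle$. Also $\|g_zg_w\|_2\le\|\kappa_z\kappa_w\|_2+3\sqrt\beta$. Thus $E\|g_{X_1}g_{X_2}\|_2^2\le C\beta$. With $k_5=k_1$, expand
$$
\operatorname{tr}N^4=n^{-4}\sum\prod_{a=1}^4g_{X_{i_a}}(X_{k_a},X_{k_{a+1}}).
$$

A term has mean zero if some centre index $i_a$ differs from all seven other indices. The remaining terms involve at most six distinct indices, and those with at most five contribute $O(n)$.

If there are six, then the $k_a$ are distinct, and the $i_a$ form two pairs different from them. The mean is then $E\operatorname{tr}(g_{X_1}^2g_{X_2}^2)$ or $E\operatorname{tr}[(g_{X_1}g_{X_2})^2]$. Both are at most $E\|g_{X_1}g_{X_2}\|_2^2$ in absolute value. Consequently
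$$
E\operatorname{tr}N^4\le CS^2,\qquad\|N\|=O_P(S^{1/2}). \tag{A.3}
$$

*Step 3: the Hilbert–Schmidt norm of $N$.* Since $E\|g_X\|_2^2=1/90-\beta$,
$$E\|N\|_2^2=\frac{(n-1)(n-2)}{n}\Big(\frac1{90}-\beta\Big).$$
Write $\|N\|_2^2=n^{-2}\sum g_{X_i}(X_k,X_l)g_{X_{i'}}(X_k,X_l)$. Two summands are uncorrelated if their index sets are disjoint, or if a centre index occurs only once among the eight indices.

Of the remaining pairs, those with at most five distinct indices contribute $O(n)$ to the variance. In a pair with six distinct indices, the summands share two different centres and nothing else. Their covariance is
$$E\langle g_{X_1},g_{X_2}\rangle^2\le E\langle\kappa_{X_1},\kappa_{X_2}\rangle^2\le\beta,$$
because double centring is an $L^2$ projection and $0\le\langle\kappa_z,\kappa_w\rangle\le1$. The variance is therefore at most $CS^2$, and
$$
\|N\|_2^2=n/90+O_P(S). \tag{A.4}
$$

*Step 4: the terms involving $M$.* The sum $\|M\|_2^2$ has mean $n(n-1)\beta$. By (A.1) and the variance formula for U-statistics, its variance is at most $C(n^3\beta^{3/2}+n^2\beta)\le CS^3$.

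Next, $\langle M,N\rangle=n^{-1}\sum h(X_k,X_l)g_{X_i}(X_k,X_l)$. A product of two summands can have nonzero mean in only two cases.

- The summands share their centre and no other index. By (A.1), the mean is $E\langle h,g_X\rangle^2\le E\langle h,\kappa_X\rangle^2\le\beta^{3/2}$.
- There are at most four distinct indices. By the Cauchy–Schwarz inequality, the mean is at most $C\beta$ in absolute value.

Hence $E\langle M,N\rangle^2\le CS^3$, and
$$
\|M\|_2^2=n^2\beta+O_P(S^{3/2}),\qquad\langle M,N\rangle=O_P(S^{3/2}). \tag{A.5}
$$

*Step 5: the sum of squares.* These bounds and $\|D\|_2^2\le n$ give $\|K\|\le\|K\|_2=O_P(S)$. Lemma A.1 then gives $\|D\|_2^2=n/36+O_P(S)$. Combining this with (A.2), (A.4) and (A.5),
$$
\|K\|_2^2=\|D\|_2^2+\|M+N+J\|_2^2=n^2\beta+\frac n{90}+\frac n{36}+O_P(n^{-1/8}S^2).
$$
Dividing by $n^2$ proves the second assertion.

*Step 6: the individual eigenvalues.* Let $\tilde M=(h(X_k,X_l))_{k,l}$, including the diagonal. By (A.2) and (A.3), $\|K-\tilde M\|=O_P(n^{-1/8}S)$.

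The nonzero eigenvalues of $\tilde M$ are those of $\sum_k\psi(X_k)\otimes\psi(X_k)=n\Sigma+\sum_k\Gamma_k$, where the $\Gamma_k$ are i.i.d. and centred. Since $\|\Gamma_1\Gamma_2\|_2\le|h(X_1,X_2)|+3\sqrt\beta$,
$$
E\operatorname{tr}\Big(\sum_k\Gamma_k\Big)^4\le Cn+3n^2E\|\Gamma_1\Gamma_2\|_2^2\le CS^2 .
$$
Thus $\|\sum_k\Gamma_k\|=O_P(S^{1/2})$, and Weyl's inequality proves the first assertion. ∎

For the remaining proofs, given a real sequence $a\in\ell^2$ and $\tau\ge0$, put
$$
Q(a,\tau)=\sum_ja_j[\chi_j^2(q)-q]+\sqrt{2q\tau}\,Z .
$$
Its variance is $v=2q(|a|^2+\tau)$, and its characteristic function $\varphi$ satisfies
$$
|\varphi(u)|^{-4}=e^{4q\tau u^2}\prod_j(1+4a_j^2u^2)^q\ge1+2vu^2. \tag{A.6}
$$

**Lemma A.2.** *Let $V_n=Q(a^n,\tau_n)$ have variances bounded away from $0$ and $\infty$.*

*(i) If the characteristic functions of $V_n$ and of random variables $V_n'$ differ by $o(1)$ pointwise, then $\rho(V_n,V_n')\to0$.*

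*(ii) The hypothesis of (i) holds for $V_n'=Q(b^n,\tau_n')$ if $\sup_j|a_j^n-b_j^n|\to0$ and $\operatorname{Var}V_n-\operatorname{Var}V_n'\to0$.*

*Proof.* The sequence $V_n$ is tight. By (A.6), its subsequential limits have no atoms. Lévy's and Pólya's theorems give (i).

For (ii), write $\log\varphi(u)=-vu^2/2+q\sum_j\omega(a_ju)$, where $\omega(x)=-\frac12\log(1-2ix)-ix+x^2$. Since $|\omega'(x)|\le4x^2$, the sums $\sum_j\omega(a_j^nu)$ and $\sum_j\omega(b_j^nu)$ differ by at most $4|u|^3(|a^n|^2+|b^n|^2)\sup_j|a_j^n-b_j^n|$. ∎

**Proof of Theorem 2.** The means of $G_n$ and $G_n^\circ$ equal $q/6+O(1/n)$, and both $1/n$ and $\bar\lambda$ are $o(s)$. Theorem 1 gives
$$
\sum_j\hat\lambda_j^2=\beta+\frac7{180n}+o_P(s^2),\qquad\sum_{j<n}(\hat\lambda_j-\bar\lambda)^2=\beta+\frac1{90n}+o_P(s^2).
$$
Subtract $q/6$, divide by $s$, and apply Lemma A.2 along subsequences on which the normalised errors tend to zero almost surely. This proves the statements about $G_n$ and $G_n^\circ$.

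Now assume $H_0$. Put $H=I-\mathbf 1\mathbf 1^\top/n$ and $A=K/n-\bar\lambda H$. Then $A\mathbf 1=0$, $\operatorname{tr}A=0$, $\|A\|_2=O_P(s)$ and $A_{kk}=(K_{kk}-\bar K)/n$. By Lemma A.1,
$$
\sum_kA_{kk}^2+\max_k\sum_lA_{kl}^2=O_P(s/n)=o_P(s^2). \tag{A.7}
$$

Let $\xi_k\in\mathbb R^R$ have coordinates $\xi_{kr}=[\mathbf 1_r(k)-p_r]/\sqrt{p_r}$. These vectors are i.i.d., bounded, centred and independent of $X_1,\dots,X_n$. Their covariance matrix is a projection of rank $q$. With probability tending to one no class is empty. In that case $\sum_r\mathbf 1_r^\top H\mathbf 1_r/n_r=q$, so
$$
T_n=qn\bar\lambda+\sum_r\frac{np_r}{n_r}\sum_{k,l}A_{kl}\xi_{kr}\xi_{lr}.
$$

Given $X_1,\dots,X_n$, each inner sum has mean zero and variance at most $C\|A\|_2^2$. Its diagonal part has mean zero and variance at most $C\sum_kA_{kk}^2$. Since $np_r/n_r\to1$ in probability,
$$
T_n-q/6=\sum_{k\ne l}A_{kl}\,\xi_k^\top\xi_l+o_P(s).
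$$

We use the Lindeberg replacement argument for multilinear forms (Rotar', 1979). Conditionally on $X_1,\dots,X_n$, replace the $\xi_k$ one at a time by independent Gaussian vectors with the same mean and covariance. The form is affine in the $k$th vector, with a coefficient whose third absolute moment is at most $C(\sum_lA_{kl}^2)^{3/2}$. By Taylor's formula and (A.7), the characteristic function at $u/s$ changes in total by at most
$$
C|u|^3s^{-3}\sum_k\Big(\sum_lA_{kl}^2\Big)^{3/2}=o_P(1).
$$

Restoring the diagonal changes the Gaussian form by $o_P(s)$, and the full Gaussian form has the law of $G_n^\circ-qn\bar\lambda$. Taking expectations and applying Lemma A.2 proves the statement about $T_n$. ∎

The next lemma turns these approximations into bounds on the size. It uses the theorem of Yamazato (1978) that every self-decomposable law is unimodal. Comparing tails of quadratic forms by locating a mode is an idea found in Székely and Bakirov (2003).

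**Lemma A.3.** *Let $V=Q(a,\tau)$ with all $a_j\ge0$, and let $V_t=V+\sqrt t\,Z'$ with an independent $Z'\sim N(0,1)$. Consider those $t\ge0$ for which $V_t$ is not constant.*

*(i) For $x\ge0$, $P(V_t>x)$ is nondecreasing in $t$ and tends to $1/2$. It is strictly increasing wherever it is below $1/2$.*

*(ii) $P(V_t>0)>0.1$.*

*(iii) If $t>0$ and $P(V_{7t/2}>x)=\alpha\le0.1$, then $P(V_t>x)\ge\alpha_*$.*

*Proof.* (i) Normal and gamma laws are self-decomposable, and this class is closed under shifts, convolutions and weak limits. Hence $V_t$ is unimodal.

For $t>0$, let $f_t$ be its smooth density, and put $\ell(y)=\frac q2\sum_{a_j>0}e^{-y/(2a_j)}$. Its characteristic function satisfies
$$\varphi'(u)/\varphi(u)=-(2q\tau+t)u+i\int_0^\infty(e^{iuy}-1)\ell(y)\,dy.$$
The integral converges because $\int y\,\ell(y)\,dy=2q|a|^2$. Fourier inversion gives
$$
xf_t(x)=-(2q\tau+t)f_t'(x)+\int_0^\infty[f_t(x-y)-f_t(x)]\ell(y)\,dy .
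$$
At a maximiser of $f_t$ the right side is nonpositive, so the maximiser is nonpositive. Thus $f_t'\le0$ on $[0,\infty)$.

The heat equation now gives $\partial_tP(V_t>x)=-f_t'(x)/2\ge0$ for $x\ge0$. Monotonicity extends to $t=0$ by continuity, and the limit as $t\to\infty$ is $1/2$. By Fourier inversion, $f_t'(x)$ is analytic in $t>0$. If $P(V_t>x)$ is constant on an interval, it is therefore identically $1/2$.

(ii) Rescale so that $V_t$ has variance 1. Put $p=P(V_t>0)$ and $b=E(V_t)_+=E(V_t)_-$. By (A.6) and integration by parts,
$$
b=\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}\varphi(u)}{u^2}\,du\ge\frac1\pi\int_0^\infty(1+2u^2)^{-5/4}du=\frac{B(\frac12,\frac34)}{2^{3/2}\pi}>0.269 .
$$
The distribution function of $V_t$ is concave on $[0,\infty)$, by the proof of (i) and a weak limit if $t=0$. Conditionally on being positive, $V_t$ is thus a scale mixture of uniform laws on $[0,1]$. This gives $E(V_t)_+^2\ge4b^2/(3p)$. Hence $1\ge b^2\{4/(3p)+1\}$, which is impossible for $p\le0.1$.

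(iii) Let $c=\sqrt{7/2}$ and $\Psi(u)=\Phi(c\Phi^{-1}(u))$. The variable $U=\Phi\{(x-V)/(c\sqrt t)\}$ satisfies $EU=1-\alpha$ and $E\Psi(U)=P(V_t\le x)$.

We have $\Psi'(\Phi(z))=ce^{-5z^2/4}$. Therefore $\Psi$ is concave on $[1/2,1]$, and its tangent $L$ at $1-\alpha$ has slope below 1. Concavity gives $\Psi\le L$ on $[1/2,1]$. On $[0,1/2]$ we have $\Psi(u)\le u\le L(u)$, since $L(1-\alpha)\ge1-\alpha$. Hence $E\Psi(U)\le L(1-\alpha)=1-\alpha_*$. ∎

**Proof of Theorem 3.** Every subsequence has a further subsequence along which $1/(ns^2)\to\eta\in[0,1]$ and $\lambda_j/s\to a_j$ for every $j$. The latter convergence is uniform in $j$, because $\lambda_j/s\le j^{-1/2}$. Put
$$V=Q(a,\,1-\eta-|a|^2),\qquad t=q\eta/45.$$

Subtract $q/6$ and divide by $s$. By Lemma A.2 and Theorem 2, the laws of $W$, $T_n$, $G_n^\circ$ and $G_n$ converge to those of $V_0$, $V_t$, $V_t$ and $V_{7t/2}$, the last two in probability. When $\eta=1$, the convergence of $W$ to $V_0=0$ follows from its variance.

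Each nonconstant limit is unimodal and has no atoms, so its quantiles are unique. The normalised critical values therefore converge. Since $V_t$ is never constant, (d) follows. Three cases remain.

- If $\eta=0$, the four limits coincide, and all sizes tend to $\alpha$.
- If $\eta=1$, then $V=0$ and $V_t$ is normal. Hence $\alpha_n^G\to\alpha_*$ and $\alpha_n^W\to1/2$.
- If $0<\eta<1$, let $x$ and $x_0$ be the $(1-\alpha)$-quantiles of $V_{7t/2}$ and $V_0$. They are positive by Lemma A.3(ii). Parts (i) and (iii) of that lemma give
$$
\alpha_*\le\lim\alpha_n^G=P(V_t>x)<\alpha<P(V_t>x_0)=\lim\alpha_n^W\le\tfrac12 .
$$

Since $1/(ns^2)=1/(1+n\beta)$, these cases prove (a), (b) and (c). ∎

**Proof of Theorem 4.** We use the following consequence of the Cauchy–Schwarz inequality. If $\Pi$ is an orthogonal projection of rank at most $b$, then $\|B\|_2^2\ge(\operatorname{tr}\Pi B)^2/b$ for every self-adjoint Hilbert–Schmidt operator $B$.

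(a) We adapt the sign-rank argument of Forster (2002). He proved the following statement. If $n\ge b$ vectors in $\mathbb R^b$ are such that any $b$ of them are linearly independent, then an invertible linear map followed by normalisation turns them into unit vectors $y_k$ with $\sum_ky_ky_k^\top=(n/b)I$.

Take $b=m+2$, and start from the vectors $y_k=(|X_k|^2,X_k,1)$. Enlarging each ball slightly, we find $v_{ij}$ such that $v_{ij}^\top y_k$ is positive when $X_k\in\bar B(X_i,X_j)$ and negative otherwise. These signs survive a small perturbation of the $y_k$ into general position. They also survive Forster's transformation, if we apply the inverse transpose to the $v_{ij}$. Finally, normalise each $v_{ij}$ to unit length.

The vectors $(v_{ij}^\top y_k)_k$ lie in one $b$-dimensional subspace of $\mathbb R^n$, with projection $\Pi$. Each has squared norm $n/b$ and entries in $[-1,1]$. With $\mu_{ij}=\min(\hat F_{ij},1-\hat F_{ij})$, we obtain
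$$
\sum_kf_{ij}(k)\,v_{ij}^\top y_k\ge\mu_{ij}\sum_k|v_{ij}^\top y_k|\ge\mu_{ij}\,n/b .
$$
Hence $|\Pi f_{ij}|^2\ge\mu_{ij}^2n/b$. The average of $\mu_{ij}^2$ tends to $1/12$, so $\operatorname{tr}(\Pi K/n)\ge(1+o(1))/(12b)$. It follows that $\sum_j\hat\lambda_j^2\ge(1+o(1))/(144b^3)$. Let $n\to\infty$ with $\nu$ fixed, and apply Theorem 1.

(b) The functions $L_z(x)=|x-z|^2-E|X-z|^2$ lie in one subspace of $L^2(\nu)$ of dimension $m+1$, with projection $\Pi$. Under a log-concave law, the $L^1$ and $L^2$ norms of quadratic polynomials are equivalent up to an absolute constant (Carbery and Wright, 2001). Since $F(z,X)$ is the probability integral transform of $L_z(X)$,
$$
\operatorname{Cov}(F(z,X),L_z(X))=\tfrac14E|L_z(X_1)-L_z(X_2)|\ge\tfrac14E|L_z(X)|\ge c_1\|L_z\|_{L^2(\nu)}
$$
for an absolute constant $c_1>0$. By Jensen's inequality,
$$
\operatorname{tr}(\Pi\kappa_z)=\int_0^1\big\|\Pi[I\{F(z,\cdot)\le t\}-t]\big\|_{L^2(\nu)}^2dt\ge\big\|\Pi[F(z,\cdot)-\tfrac12]\big\|_{L^2(\nu)}^2\ge c_1^2 .
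$$
Integrating over $z$ gives $\beta\ge c_1^4/(m+1)$.

(c) We may assume $m\ge3$. The operator $h$ commutes with orthogonal transformations, so it preserves the radial functions and their orthogonal complement. On the complement, every eigenspace is a sum of copies of spaces of nonconstant spherical harmonics, and so has dimension at least $m$. Each eigenvalue there is at most $1/(6m)$. This part contributes at most $1/(36m)$ to $\beta$.

The trace of $h$ on radial functions is the average of $\operatorname{Var}P(X\in B\mid|X|)$ over the random balls $B=\bar B(X_1,X_2)$. Let $B$ have centre $z$ and radius $r_0\le2$, and let $\Theta$ be uniform on $S^{m-1}$. Then
$$
P(X\in B\mid|X|=r)=P\Big(\Theta_1\ge\frac{r^2+|z|^2-r_0^2}{2r|z|}\Big).
$$
The density of $\Theta_1$ is at most $\sqrt m$. For $|z|\ge1/2$, this function of $r$ is therefore $C\sqrt m$-Lipschitz on $[1/2,1]$. Also $P(|X|<1/2)=2^{-m}$ and $E(1-|X|)^2\le2/m^2$. The radial trace is thus at most $C/m$, and this part contributes at most $C/m^2$ to $\beta$. ∎

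**Proof of Corollary 1.** Sufficiency follows from Theorem 3(b) and Theorem 4(a) and (b). If $m/n\not\to0$, take the uniform law on the unit ball, which is log-concave. By Theorem 4(c), $n\beta$ is bounded along a subsequence, and Theorem 3(b) applies. ∎

**Proof of Theorem 5.** (a) By rotation invariance, $h$ acts as a scalar on each space of spherical harmonics, and it annihilates constants. The harmonics of each degree at least two span a space of dimension at least $(m+2)(m-1)/2$. Together they contribute $O(m^{-2})$ to $\beta$.

Let $\zeta=\sqrt m\,\Theta_1$, with upper $t$-quantile $\zeta_t$. It has variance 1 and converges in law to $N(0,1)$, whose density we denote by $\phi$. By dominated convergence, the trace of $h$ on the $m$-dimensional space of linear functions is
$$
\int_0^1\{E[\zeta I(\zeta\ge\zeta_t)]\}^2dt\longrightarrow\int_0^1\phi(\Phi^{-1}(t))^2dt=\frac1{2\pi\sqrt3}.
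$$
Hence $\beta\sim1/(12\pi^2m)$.

Since $\lambda_1\le1/(6m)=o(s)$, we have $a=0$ in the proof of Theorem 3, so all the limits there are normal. The variances of $W$, $T_n$ and $G_n$ in the limit are proportional to
$$
\frac{\gamma}{12\pi^2},\qquad\frac{\gamma}{12\pi^2}+\frac1{90},\qquad\frac{\gamma}{12\pi^2}+\frac7{180}.
$$
Multiplying by $180\pi^2$ gives the stated formulas.

(b) The shape space is $\mathbb{CP}^{k-2}$. Its Laplace eigenspaces are inequivalent irreducible representations of the unitary group, and the nonconstant ones have dimension at least $k(k-2)$. By invariance, $h$ is a scalar on each of them. Hence $\lambda_1\le1/\{6k(k-2)\}$. The bound $\beta\le\lambda_1/6$ and Theorem 3(c) complete the proof. ∎
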